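# Determining Every Graph in One Pass by Splitting the Computational Graph along a Depth-First Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing neural networks (MPNNs) are no more expressive than colour refinement, and on regular graphs with equal node labels their representations have rank one. Roth et al. proposed to split the edges into three relations using an ordering of the nodes, and their analysis certifies a rank of up to three. We show that the same construction can remove the limit on expressivity entirely. We consider undirected graphs with discrete labels, and networks built from sum aggregation and multilayer perceptrons that may depend on the number $n$ of nodes. On the two directed acyclic graphs given by any depth-first search, $2n$ layers compute any graph invariant exactly, in one pass and without node identifiers or random features. A partial ordering computable in linear time reduces the depth to $O(\log n)$, which is optimal for any constant number of relations. For polynomial-time invariants, these networks have polynomial size. We also analyse the uniformly random ordering. On connected graphs of bounded degree, one sample allows rank $\Omega(n)$ with high probability. On general graphs, the expected output can be any invariant, although exponentially many samples may be needed to distinguish two graphs.

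## 1 Introduction

Message-passing neural networks (MPNNs) [1] are the standard models for molecules, social networks and other graph-structured data. Two phenomena restrict the functions they can fit. First, they cannot separate graphs that colour refinement does not separate, such as a hexagon and two triangles [2, 3]. Second, their node representations tend to become linearly dependent, which is known as rank collapse [4].

To address rank collapse, Roth, Bause, Kriege and Liebig [5] order the nodes and transform a message differently depending on whether its sender is smaller than, larger than, or incomparable to its receiver. This adds neither node features nor messages. Their lower bound on the resulting rank is at most the number of relations. They point to a connection with expressivity, and their experiments show that the ordering matters greatly. How much information a split can make available, and which ordering achieves this, was left open.

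We show that a split can make the entire graph available. Our results concern networks with sum aggregation, chosen for a given number $n$ of nodes. Our main contributions are the following:

- Two relations suffice to compute every graph invariant without error. Any depth-first search (DFS) provides them, and one network works for all searches on all $n$-node graphs (Section 4).
- With all three relations and a partial ordering computed in linear time, $O(\log n)$ layers suffice. No split into a constant number of relations does asymptotically better (Section 5).
- The random ordering of [5] allows rank $\Omega(n)$ on connected graphs of bounded degree. It is also universal in expectation on all graphs, but it can require $e^{\Omega(n)}$ runs where a DFS ordering requires one (Section 6).

## 2 Preliminaries

Graphs $G=(\mathcal V,\mathcal E)$ are simple and undirected. Nodes carry labels from a fixed finite set, which may all be equal. Let $\mathcal G_n$ be the set of graphs with $n\ge2$ nodes. An *invariant* is a function $f\colon\mathcal G_n\to\mathbb R$ that agrees on isomorphic graphs. We call an invariant, given for all $n$, *polynomial-time* if it is integer-valued and computable in polynomial time. The ball $B_r(v)$ is the set of nodes within distance $r$ of $v$.

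**Multi-Relational Split MPNNs.** A *split* assigns one of $l$ relations to each direction of each edge. Let $N_k(v)$ be the set of neighbours that send to $v$ in relation $k$. A *network* is an MRS-MPNN [5] with layers

$$
\mathbf x_v^{(t+1)}=\phi^{(t)}\Big(\mathbf x_v^{(t)},\ \sum_{k=1}^l\sum_{u\in N_k(v)}\psi_k^{(t)}(\mathbf x_u^{(t)})\Big). \tag{1}
$$

The input $\mathbf x_v^{(0)}$ is the one-hot label of $v$. After $L$ layers, the graph-level output is $\rho(\sum_v\mathbf x_v^{(L)})$. All maps are multilayer perceptrons, with ReLU activations unless stated otherwise.

As in [5], a strict partial ordering $\prec$ defines a split. The set $N_1(v)$ contains the neighbours $u\prec v$, the set $N_2(v)$ the neighbours $u\succ v$, and $N_3(v)$ the rest. For a total ordering, only a directed acyclic graph (DAG) and its reverse remain. The network sees the relations, but not the positions of the nodes in the ordering.

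**Colours and Rank.** Let $\chi^0(v)$ be the label of $v$. The *colour* $\chi^{t+1}(v)$ consists of $\chi^t(v)$ and, for each $k$, the multiset of colours $\chi^t$ on $N_k(v)$. The *histogram* is the multiset of all node colours.

**Lemma 2.1.** (Colours determine the attainable rank.) *The representation $\mathbf x_v^{(L)}$ is a function of $\chi^L(v)$. Hence the output is a function of the histogram, and the rank of the matrix $\mathbf X^{(L)}$ of representations is at most the number of colours. For all $n$, $l$ and $L\ge1$, some network attains this rank on all split graphs with $n$ nodes. A sufficiently wide architecture with tanh activations attains it for almost every choice of weights.*

All proofs are given in Appendix A.

## 3 Related Work

**Multiple Computational Graphs.** The effect of several relations on rank is studied in [4–6]. When relations or directions are part of the data, the expressivity of MPNNs is that of the corresponding colour refinement [7, 8], and Lemma 2.1 is a variant of these results. We ask what this refinement reveals about an undirected graph when the relations can be chosen.

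**Universality by Breaking Symmetries.** MPNNs become universal when nodes receive identifiers [9, 10], random features that are distinct with high probability [11], or individualizations that lead to distinct colours [12]. Port numbers alone do not suffice [13], but they yield identifiers once a root is marked [14]. Closest to our setting, Nerem et al. [15] limit the added information to a fixed number of random node colours. They construct graphs that then require exponentially many trials to distinguish. Our splits also use a fixed alphabet, but they succeed in a single trial. Unlike identifiers, they need not distinguish all nodes: an ordered star with equal labels has at most three colours.

**Graph Search and Orientations.** DFS has been used to design colouring schemes [16] and to produce inputs for sequence models [17]. We use it only to split the edges. Our proofs rely on two classical facts: a DFS forest has no cross edges [18], and it is shallow when there are no long paths [19]. Storing information in patterns along paths is a technique from distributed computing with advice [20]. Alon, Yuster and Zwick [21] used random acyclic orientations to find simple paths.

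## 4 Determining Graphs with Two DAGs

An ordering that is preserved by all automorphisms, such as the ordering by degree, is empty on a vertex-transitive graph. It therefore cannot separate a hexagon from two triangles. A universal model must let the ordering make arbitrary choices, while its output must not depend on them.

**Definition 4.1.** (DFS ordering) Run a depth-first search with arbitrary roots and arbitrary tie-breaking. Set $u\prec v$ if $u$ is discovered before $v$.

**Theorem 4.2.** (Two DAGs determine the graph.) *For every invariant $f$ on $\mathcal G_n$, there is a network with two relations and $2n$ layers that outputs $f(G)$ for every $G\in\mathcal G_n$ and every DFS ordering of $G$. If $f$ is polynomial-time, the network can be chosen of size polynomial in $n$.*

The longest increasing path that ends at a node reveals its depth in the DFS forest. Every edge joins a node to one of its ancestors, and that ancestor is specified by its depth. The graph is thus encoded in a labelled forest, which message passing can read. Two relations are necessary, because a network with one relation is an ordinary MPNN.

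The same argument gives the exact rank.

**Corollary 4.3.** (Only symmetry limits the rank.) *For a DFS ordering and $L\ge n$, two nodes have the same colour $\chi^L$ if and only if an automorphism of the split graph maps one to the other. The rank attained in Lemma 2.1 is therefore the number of orbits of the split graph.*

## 5 Obtaining Logarithmic Depth using a Partial Ordering

A DFS forest can have linear depth. We therefore cut long paths out of the graph and use the third relation to separate them from everything else. The directions of the edges within each path then spell out its index.

**Definition 5.1.** (Shallow ordering) Let $b=\lceil\log_2n\rceil$ and $\ell=12b$. Run a DFS. Whenever its stack holds $\ell$ nodes, remove these nodes as the next path $P_i$, for $i=0,1,\dots$, and restart with an empty stack at an unvisited node. The nodes outside these paths form a rooted forest $F$, in which a node whose parent was removed becomes a root.

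Cut $P_i$ into consecutive *segments*, three for each of the $b$ binary digits of $i$. They have $5,3,4$ nodes for the digit 0, and $5,4,3$ nodes for the digit 1. Set $u\prec v$ if

1. $u$ is a proper ancestor of $v$ in $F$, or
2. $u$ precedes $v$ within a segment, or
3. $v$ is the last node of a segment and $u$ is the first node of the next segment of the same path.

In the third case, $u$ is minimal and $v$ is maximal, so $\prec$ is a strict partial ordering. The split is computed in time $O(n+|\mathcal E|)$ and does not depend on the task.

**Theorem 5.2.** (Logarithmic depth suffices.) *Let $\ell=12\lceil\log_2 n\rceil$. The following networks exist, and each is correct for every $G\in\mathcal G_n$ and every shallow ordering of $G$.*

*(a) For every invariant $f$, a network with $5\ell$ layers that outputs $f(G)$.*

*(b) For every $r\le n$ and every isomorphism-invariant function $f$ of rooted graphs, a network with $6\ell+r$ layers that computes $f(G[B_r(v)],v)$ at each node $v$.*

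*In both cases, the network can be chosen of polynomial size if $f$ is polynomial-time.*

Part (b) uses no readout. It shows that the split replaces identifiers for all invariant local tasks, such as counting the cycles of a given length through each node, at an additive cost of $O(\log n)$ layers. The depth in part (a) is optimal up to a constant factor, even if the output only has to be correct in expectation.

**Proposition 5.3.** (Logarithmic depth is necessary.) *Fix any rule, possibly randomized, that splits the graphs in $\mathcal G_n$ into $l\ge2$ relations. If every invariant is the expected output of some network with $L$ layers, then*

$$L\ge\Big(\frac1{12}-o(1)\Big)\frac{\log n}{\log l}.$$

## 6 Splitting with a Random Ordering

Roth et al. [5] also evaluate a uniformly random total ordering that is shared by all layers. This ordering ignores the graph, and they expect equal transformations on all relations to be optimal for it. Equal transformations give an ordinary MPNN. In terms of rank and expressivity, unequal ones achieve much more.

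**Theorem 6.1.** (One random ordering allows linear rank.) *For every $\Delta$, there are $c,C>0$ with the following property. Let $G\in\mathcal G_n$ be connected with maximum degree at most $\Delta$, and let $L\ge C\log n$. Under a uniformly random ordering, there are at least $cn$ colours $\chi^L$ with probability $1-o(1)$ as $n\to\infty$, uniformly in $G$. In that event, the networks of Lemma 2.1 satisfy $\operatorname{rank}(\mathbf X^{(L)})\ge cn$.*

This holds even when the input has rank one. Stars and perfect matchings show that neither assumption on $G$ can be dropped. For the expected output, which is an invariant for all weights, neither is needed.

**Theorem 6.2.** (Random orderings are universal in expectation.) *For every invariant $f$ on $\mathcal G_n$, there is a network with two relations and $2n$ layers whose expected output under a uniformly random ordering is $f(G)$ for every $G\in\mathcal G_n$.*

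This does not follow directly from Theorem 4.2, since a network cannot test whether it received a DFS ordering. For example, a suitably ordered hexagon has the same histogram as two ordered triangles. We show that such imitation only occurs in one direction, so its effect can be cancelled.

Sampling this expectation can be expensive. The next statement is the analogue for orderings of the lower bound of Nerem et al. [15].

**Proposition 6.3.** (Random orderings can need exponentially many runs.) *For each $k\ge3$, there are two connected, non-isomorphic graphs with $n=20k$ nodes and maximum degree 8 with the following property. Under a uniformly random ordering, the distributions of their histograms have total variation distance at most $(1-315^{-2})^k$ at every depth. Distinguishing them with probability $2/3$ therefore takes $e^{\Omega(n)}$ independent runs.*

## 7 Conclusion

For networks with sum aggregation and graphs of a given size, splitting by a node ordering is enough to compute every invariant. A DFS achieves this with two relations, and a shallow ordering achieves it with three relations at asymptotically optimal depth. A uniformly random ordering is universal only on average.

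Our results concern what networks can represent. They do not address training, generalization, or the conditioning of $\mathbf X^{(L)}$ as the depth grows, and we report no experiments. The weights we construct in Theorems 4.2 and 5.2 make the output independent of the choices in the search, but other weights need not. We leave open whether a total ordering, and thus two DAGs, can also achieve logarithmic depth.

## A Mathematical Details

### A.1 Protocols and Proof of Lemma 2.1

In a *protocol*, each node holds a bit string as its state, initially its label. In each round, the new state of $v$ is a function of its old state and the multisets of states on $N_1(v),\dots,N_l(v)$. The output is either a function of each final state or a function of the multiset of final states.

**Lemma A.1.** *For fixed $n$ and $l$, every protocol with $L\ge1$ rounds is computed exactly by a network with $L$ layers. The network has polynomial size if the outputs are integers and $l$, $L$, the lengths of the states and the running times of all functions are polynomial in $n$.*

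*Proof.* We use the power-sum encoding of [22]. Regard each state as a positive integer $z$, stored in binary with a common length. Let $\psi_k$ write the bits of $z^0,z^1,\dots,z^n$ into a block of coordinates reserved for relation $k$.

After aggregation, each coordinate is an integer $s\in\{0,\dots,n\}$. The expressions $\operatorname{ReLU}(s-j+1)-\operatorname{ReLU}(s-j)$ turn it into the bits $1[s\ge j]$. These bits give the size and the power sums of each multiset. Newton's identities give the monic polynomial whose roots form that multiset, and rational polynomials can be factored in polynomial time [23].

The update is therefore computed by a Boolean circuit, which has polynomial size under the stated assumptions. ReLU networks evaluate such circuits exactly. For a graph-level output, the last layer writes the same encoding and $\rho$ decodes its sum. Arbitrary real outputs are linear combinations of indicators of the finitely many cases. Integer outputs are linear combinations of their bits. ∎

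*Proof of Lemma 2.1.* The first claim follows from (1) by induction. Colour refinement is a protocol, so some network outputs the one-hot encoding of $\chi^L$ and attains the bound.

Perceptrons with tanh activations approximate continuous maps uniformly on compact sets [24]. A sufficiently accurate approximation of this network keeps a nonzero minor of the required size on each of the finitely many split graphs. Each such minor is a nonzero analytic function of the weights, so it vanishes only on a null set. ∎

### A.2 Encoding Graphs by Forests

A *skeleton* of $G$ consists of a set $S$ of nodes with distinct names and a rooted spanning forest $F$ of $G-S$. The edges of $F$ are edges of $G$, and we allow several trees in one component. The skeleton is *normal* if every edge of $G-S$ joins a node to one of its ancestors.

The *tag* of a node is its name if it lies in $S$, and its depth in $F$ otherwise. Names are distinguishable from depths. The *record* of a node consists of its label, its tag and the multiset of tags of its neighbours. The *code* of a subtree is its isomorphism type as a rooted tree labelled by records. The *code of the skeleton* consists of the records of $S$ and the multiset of codes of the trees of $F$. Written as sorted nested lists, all codes have polynomial length.

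**Lemma A.2.** *(a) From the code of a normal skeleton, a graph isomorphic to $G$ can be built in polynomial time. Every record-preserving automorphism of the rooted forest $F$, extended by the identity on $S$, is an automorphism of $G$.*

*(b) Consider a skeleton with all depths below $\ell$, in which each node of depth $j\ge1$ has exactly one neighbour with tag $j-1$. The latter holds in every normal skeleton. If all nodes know their tags, then $\ell$ rounds compute all records and subtree codes.*

*Proof.* (a) A node $s\in S$ is adjacent to $v$ exactly if its name occurs among the neighbour tags of $v$. Now let $u,v\notin S$, with $u$ no deeper than $v$. By normality, they are adjacent exactly if $u$ is a proper ancestor of $v$ and the depth of $u$ occurs among the neighbour tags of $v$. These two rules recover all edges from the forest and the records, which proves both claims.

(b) One round gives the records. By assumption, the children of a node of depth $j$ are exactly its neighbours with tag $j+1$. The code of a subtree consists of the record of its root and the multiset of codes at the children. By induction, nodes of depth $j$ know their subtree codes after $\ell-j$ rounds. ∎

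The *address* of a node of $F$ is the list of subtree codes along the path from its root to the node. It is computed in $\ell-1$ further rounds by passing lists from parents to children. Two nodes with the same address are related by a record-preserving automorphism of $F$. To obtain it, exchange isomorphic subtrees along the two root paths, from the top down.

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

The *height* $h(v)$ is the largest number of edges on a $\prec$-increasing path of $G$ that ends in $v$. Starting from $h=0$, it is computed by repeating the update

$$h(v)\leftarrow\max\big(\{0\}\cup\{h(u)+1: u\in N_1(v)\}\big)$$

as often as the largest height.

A DFS forest with $S=\emptyset$ is a normal skeleton [18]. The smaller neighbours of a node are ancestors, and they include its parent if it has one. Height therefore equals depth, and $n$ rounds give all tags. By Lemma A.2, $n$ further rounds give the code, from which the readout builds the graph and evaluates $f$. Lemma A.1 now proves Theorem 4.2.

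For Corollary 4.3, addresses are known after $3n$ rounds, so nodes with equal colours $\chi^{3n}$ have equal addresses. By Lemma A.2(a), they are related by an automorphism of $G$ that preserves depths, and hence the directions of all edges. Conversely, automorphisms of the split graph preserve colours. The partition into colours is stable after at most $n$ rounds, so the statement holds for all $L\ge n$. ∎

### A.4 Proof of Theorem 5.2

Let $S$ be the union of the paths $P_i$, and give the $j$-th node of $P_i$ the name $(i,j)$. All depths in $F$ are below $\ell$.

This skeleton is normal. Consider an edge $uv$ of $G-S$, with $u$ discovered first. Since $u\notin S$, no path was removed while $u$ was on the stack, and $u$ left the stack only after all its neighbours had been discovered. Thus $v$ was discovered while $u$ was on the stack, and $u$ is an ancestor of $v$ in $F$.

**Computing the tags.** Edges in relations 1 and 2 never leave a tree or a path. We use four phases of $\ell$ rounds each.

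1. Compute the heights. In $F$, height equals depth. In a path, $h(v)$ is the position of $v$ in its segment, counted from 0. Indeed, the only smaller neighbour outside the segment occurs at its last node and has height 0.

2. Start with $g(v)=h(v)$. Repeatedly replace $g(v)$ by the maximum of $g$ over $v$ and all $w\in N_2(v)$ with $h(w)=h(v)+1$. In $F$, this gives the largest depth in the subtree of $v$. In a path, comparable nodes of different segments differ in height by at least 2. So $g(v)+1$ is the number of nodes in the segment of $v$.

3. Flag $v$ if some $w\in N_2(v)$ has $g(w)>g(v)$, and spread the flags along relations 1 and 2. No flag arises in $F$, where such a $w$ would be a descendant of $v$. In each path, the first node of the second segment is flagged, since the first segment is longer. All edges between consecutive path nodes lie in relations 1 and 2, so exactly the nodes of $S$ end up flagged.

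4. Each $v\in S$ can now recognize its neighbours along the path. If $h(v)<g(v)$, its successor is the unique node of $N_2(v)$ with height $h(v)+1$. If $h(v)>0$, its predecessor is the unique node of $N_1(v)$ with height $h(v)-1$. Consecutive segments have different sizes. So in the remaining cases, the successor or predecessor, if there is one, is the unique comparable neighbour with a different value of $g$. By passing lists in both directions, each node learns its position $j$ and the sequence of heights along its path. This sequence gives the segment sizes, and hence $i$.

**Part (a).** By Lemma A.2, $\ell$ more rounds give the code, and the readout builds $G$ and evaluates $f$. This takes $5\ell$ rounds in total.

**Part (b).** Spend $\ell-1$ further rounds on the addresses. In one more round, each $s\in S$ counts its neighbours in trees of each code $T$. If the name of $s$ occurs in $T$, every tree with this code contains the same positive number of neighbours of $s$, and this number can be read from $T$. By division, $s$ obtains the number of trees with code $T$. The *report* of $s$ consists of its record and these codes with their multiplicities.

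Flood all reports for $r$ rounds. A node $v$ then holds the reports of $S'=S\cap B_r(v)$. Let $U$ consist of $S'$, all trees adjacent to $S'$, and the tree of $v$ if $v\notin S$. No edge joins two different trees, so every path of length at most $r$ from $v$ lies in $U$.

The reports list the codes of all trees adjacent to $S'$ with their multiplicities. If $v\notin S$, its address gives the code of its own tree, shows whether that tree is among those listed, and locates $v$ up to automorphism. Using the rules of Lemma A.2(a) and ignoring names outside $S'$, the node builds the rooted graph $(G[U],v)$. It then extracts the ball and evaluates $f$. This takes $6\ell+r$ rounds in total.

All states have polynomial length, and all steps other than the evaluation of $f$ take polynomial time. Lemma A.1 completes the proof. ∎

### A.5 Proof of Proposition 5.3

Let $m=\lfloor\sqrt n\rfloor$. For each subset of $\{1,\dots,m-1\}$, take disjoint paths with these numbers of nodes, and one more path on the remaining nodes. The last path has at least $m$ nodes. With equal labels, this gives $2^{m-1}$ non-isomorphic graphs.

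In these graphs, a colour $\chi^L(v)$ is determined by the lengths, capped at $L$, of the two sides of $v$, and by the relations of at most $4L$ directed edges. There are thus at most $(L+1)^2l^{4L}\le l^{6L}$ colours, and at most $(n+1)^{l^{6L}}$ histograms.

By Lemma 2.1, every expected output is a linear combination of the functions $G\mapsto\Pr[G\text{ has histogram }\eta]$. These must span a space of dimension $2^{m-1}$. Hence $l^{6L}\log_2(n+1)\ge m-1$, and taking logarithms gives the claim. ∎

### A.6 Proof of Theorem 6.1

Assume $\Delta\ge2$, and generate the ordering from independent uniform scores on the nodes. Logarithms are natural, and all constants are positive and depend only on $\Delta$.

**Step 1: No colour is likely.** Suppose some node has distance $D\ge1$ from $u$, and let $M=|B_D(u)|$. We claim that for a constant $a$ and every colour $\gamma$,

$$\Pr[\chi^D(u)=\gamma]\le\exp\big(-a(D+\log^2M)\big). \tag{2}$$

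For $t\le D$, let $s_t\ge1$ be the number of nodes at distance $t$ from $u$. For an edge $e$, let $N[e]$ consist of its ends and their neighbours. Fix a residue class $T\subseteq\{1,\dots,D\}$ modulo 4. For $t\in T$, at least $s_t$ edges join distance $t-1$ to distance $t$. Since degrees are bounded, a greedy choice gives a set $E_t$ of at least $a_1s_t$ such edges whose sets $N[e]$ are pairwise disjoint. These sets are also disjoint for different $t\in T$.

Call a chosen edge *free* if no score in $N[e]$ lies strictly between the scores of its ends. These events are independent, and each has probability $2/|N[e]|\ge1/\Delta$. Let $k_t$ be the number of free edges in $E_t$. Reveal all scores, except for which end of each free edge receives which of its two scores. The directions of the free edges are then independent fair coins, and all other directions are fixed.

Let $Z_t$ count the walks of length $t$ from $u$ whose last step is increasing. This number is determined by $\chi^D(u)$, and it does not depend on the coins in $E_{t'}$ for $t'>t$. An edge of $E_t$ is the last step of some walk of length $t$ in the outward direction, and of none in the inward direction. So $Z_t$ strictly increases when a free edge of $E_t$ is turned outwards.

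We now use the argument of Erdős [25]. Given the earlier coins, the outcomes in $E_t$ that produce a prescribed value of $Z_t$ form an antichain. By Sperner's theorem, their probability is at most $\binom{k_t}{\lfloor k_t/2\rfloor}2^{-k_t}\le(k_t+1)^{-1/2}$. The $k_t$ are independent, so

$$\Pr[\chi^D(u)=\gamma]\le\prod_{t\in T}\mathbb E\,(k_t+1)^{-1/2}.$$

As $E_t$ is not empty, each factor is at most $1-(1-2^{-1/2})/\Delta$. It is also at most $(\Delta/(a_1s_t))^{1/2}$, by Jensen's inequality and the bound $\mathbb E\,(k+1)^{-1}\le1/(mp)$ for $k\sim\operatorname{Bin}(m,p)$. Together, these show that each factor is at most $(2s_t)^{-a_2}$. Taking the geometric mean over the four residue classes gives

$$\Pr[\chi^D(u)=\gamma]\le\prod_{t=1}^D(2s_t)^{-a_2/4}.$$

Let $s^*=\max_ts_t$. Since $s_0=1$ and $s_{t-1}\ge s_t/\Delta$,

$$\sum_{t=1}^D\log(2s_t)\ge D\log2+\sum_{j\ge0}(\log s^*-j\log\Delta)_+\ge D\log 2+\frac{\log^2s^*}{2\log\Delta}.$$

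Finally, $M\le(D+1)s^*$ and $\log^2(D+1)\le D$ give $\log^2M\le2\log^2s^*+2D$. This proves (2).

**Step 2: Counting equal colours.** Let $Y_D$ be the number of ordered pairs $(u,v)$ at distance $2D+1$ or $2D+2$ with $\chi^D(u)=\chi^D(v)$. Clearly $Y_0\le2\Delta^2n$. For $D\ge1$, the balls $B_D(u)$ and $B_D(v)$ are disjoint, so the two colours are independent. The probability that they agree is therefore bounded by (2), with $M$ the size of the larger ball.

We count the pairs at these distances for which both balls have at most $M$ nodes. Choose $\varepsilon\in(0,1]$ with $\Delta^\varepsilon\le e^{a/2}$, and put $q=\lceil\varepsilon D\rceil$. Let $w_0,\dots,w_D=v$ be the last $D+1$ nodes of a shortest path from $u$ to $v$. There are $n$ choices for $u$, at most $2\Delta^2M$ for $w_0$, and at most $\Delta^q$ for $w_q$.

For $j\ge q$, we have $B_q(w_j)\subseteq B_D(v)$. So only nodes $w_j$ with $|B_q(w_j)|\le M$ can occur, and each leaves at most $M$ choices for $w_{\min(j+q,D)}$. At most $1/\varepsilon$ such steps lead to $v$. The number of pairs is thus at most $2n\Delta^{\varepsilon D+3}M^{1+1/\varepsilon}$. Grouping the pairs by the range $[2^j,2^{j+1})$ that contains the size of the larger ball gives

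$$\mathbb EY_D\le2n\Delta^{\varepsilon D+3}e^{-aD}\sum_{j\ge0}2^{(j+1)(1+1/\varepsilon)}e^{-a(j\log2)^2}\le C_1ne^{-aD/2}.$$

In particular, $\sum_{D\ge 0}\mathbb EY_D\le C_2n$.

**Step 3: Concentration.** For fixed $D$, the variable $Y_D$ is a sum of $O_D(n)$ indicators, and each is independent of all but $O_D(1)$ of the others. Its variance is therefore $O_D(n)$. For any fixed $D_0$, Chebyshev's inequality gives $\sum_{D\le D_0}Y_D\le(C_2+1)n$ with probability $1-o(1)$. Markov's inequality gives $\sum_{D>D_0}Y_D\le n$ except with probability $O(e^{-aD_0/2})$. Since $D_0$ is arbitrary, $\sum_DY_D\le(C_2+2)n$ with probability $1-o(1)$, uniformly in $G$.

Let $L_0=\lceil3a^{-1}\log n\rceil$. By (2) and independence, two nodes at distance greater than $2L_0+2$ have the same colour $\chi^{L_0}$ with probability at most $n^{-3}$. So with probability at least $1-1/n$, no such pair does.

For $L\ge L_0$, equal colours $\chi^L$ imply equal colours in all earlier rounds. On the events above, at most $(C_2+3)n$ ordered pairs have equal colours $\chi^L$, including the pairs $(v,v)$. By the Cauchy–Schwarz inequality, there are at least $n/(C_2+3)$ colours. ∎

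### A.7 Proof of Theorem 6.2

We use skeletons with $S=\emptyset$. Let $\Phi(G)$ be the largest sum of depths of a rooted spanning forest of $G$.

Every forest attaining $\Phi(G)$ is normal. Otherwise, some edge $uv$ joins two nodes of which neither is an ancestor of the other, say with $u$ no deeper than $v$. Making $v$ the parent of $u$ gives a rooted forest in which all depths in the subtree of $u$ have increased and no other depth has changed.

For each isomorphism class $G$, fix a maximizing forest and let $\kappa_G$ be its code. Call a total ordering *valid* if every node of height $j\ge1$ has exactly one neighbour of height $j-1$. These edges then form a rooted spanning forest whose depths are the heights. By Lemma A.2(b), a protocol with $2n$ rounds can decide validity and, for a valid ordering, output the code of this forest.

Let $P_{G,H}$ be the probability that a random ordering of $H$ is valid and yields $\kappa_G$. We have $P_{G,G}\ge1/n!$, since any ordering that extends the ancestor relation of the chosen normal forest yields $\kappa_G$.

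Suppose $P_{G,H}>0$. Then $H$ has a forest with code $\kappa_G$, whose depths sum to $\Phi(G)$. Hence $\Phi(H)\ge\Phi(G)$. In the case of equality, this forest is maximizing for $H$ and therefore normal, so $H\cong G$ by Lemma A.2(a).

When the classes are sorted by $\Phi$, the matrix $P$ is thus triangular with a positive diagonal. Choose coefficients with $\sum_G\alpha_GP_{G,H}=f(H)$ for all $H$. The protocol that outputs $\alpha_G$ on valid orderings with code $\kappa_G$, and 0 otherwise, has expected output $f$. Lemma A.1 turns it into a network. ∎

### A.8 Proof of Proposition 6.3

We combine the parity gadget of Cai, Fürer and Immerman [26] with the cones over a hexagon and over two triangles, which also appear in [27]. All labels are equal.

For $i\in\mathbb Z_k$ and $x,y\in\mathbb F_2$, take nodes $b_i^x$, anchors $a_i^x$, and nodes $m_i^{x,y}$ adjacent to $b_{i-1}^x$, $b_i^y$ and $a_i^{x+y}$. Join each anchor to six private nodes $w_1,\dots,w_6$. For $z\in\mathbb F_2^k$, the graph $G_z$ has the hexagon $w_1\cdots w_6$ at each anchor $a_i^{z_i}$, and the triangles $w_1w_2w_3$ and $w_4w_5w_6$ at the other anchors. It is connected, with $20k$ nodes and maximum degree 8.

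**Isomorphism classes.** Exchange $b_i^0$ with $b_i^1$, exchange the two anchors at $i$ and those at $i+1$ together with their private nodes, and rename the nodes $m_i^{x,y}$ and $m_{i+1}^{x,y}$ accordingly. This shows $G_z\cong G_{z+e_i+e_{i+1}}$. The isomorphism class thus depends only on the parity of $z$.

The two parities give different classes. The nodes $b_i^x$ are those of degree 4, and the anchors $a_i^{z_i}$ are the nodes of degree 8 whose neighbourhood contains a hexagon. Consider the subgraph induced by all $b_i^x$ and those of their neighbours that are adjacent to such an anchor. It links $b_{i-1}^x$ to $b_i^{x+z_i}$, so it is connected exactly when $z$ is odd.

**Coupling.** Call an anchor *hidden* if its six private nodes are all smaller or all larger than it, and $\{w_1,w_4\}\prec\{w_2,w_5\}\prec\{w_3,w_6\}$. These events are independent across anchors, and each has probability $\frac27\cdot\frac8{720}=\frac1{315}$.

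In both the hexagon and the triangles, each private node has one neighbour in each of the other two pairs. At a hidden anchor, the relations depend only on these pairs. By induction on the rounds, $w_j$ and $w_{j+3}$ have equal colours, and exchanging the hexagon and the triangles changes no colour in the graph.

Let $I$ be the first index at which both anchors are hidden, or $I=0$ if there is none. Draw $z$ uniformly among the even vectors, independently of the ordering. Then $z+e_I$ is uniform among the odd vectors and is also independent of the ordering. The graphs $G_z$ and $G_{z+e_I}$ have equal histograms unless no index has two hidden anchors, which has probability $(1-315^{-2})^k$. This bounds the total variation distance. For $R$ independent runs, the distance is at most $R$ times as large. ∎
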